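# The limits of a multinormal start: harmonic corrections and exact minimax constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort and Glad estimate a density by multiplying a fitted multinormal with a kernel estimate of the correction factor. The leading squared bias is governed by a roughness measure that vanishes only at the normal. We determine how well any estimator can do over densities of roughness at most $\rho_n$, in fixed dimension $d\ge2$, for very small $\rho_n$. If $\rho_n=n^{-\gamma}$ with $\gamma>1$, the minimax relative mean integrated squared error is asymptotic to $\{\frac34(2^d-1)+\frac d8\}/n$, whereas the parametric value is $d(d+6)/(8n)$. For $\rho_n=\exp(-n^\alpha)$ the constant descends to the parametric one through infinitely many jumps, at $\alpha=\ldots,\frac15,\frac14,\frac13$. The cause is that a correction factor can be harmonic on a very large ball. For $\gamma>2$, and in the truncated-loss sense, the Hjort–Glad estimator with bandwidth $1/\sqrt2$ has constant $2^d-1+\frac d8$, within a factor $4/3$ of the minimax value in every dimension. When $d$ grows, no polynomial sample size gives uniform consistency, even if the roughness is exponentially small in $d$.

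**Key words:** *correction factor, curse of dimensionality, Liouville's theorem, minimax constant, semiparametric density estimation, spherical harmonics*

## 1. Introduction and summary

A density $f$ on $\mathbb R^d$, $d\ge2$, is to be estimated from a random sample $X_1,\ldots,X_n$. Let $\mu$ and $\Sigma$ be its mean and covariance matrix, and $f_0$ the normal density with these moments. Let $g$ be the density of the sphered variable $\Sigma^{-1/2}(X_i-\mu)$, and write $g=\phi r$, with $\phi$ the standard multinormal.

Hjort & Glad (1995, Section 7B) sphere the data by $Y_i=\hat\Sigma^{-1/2}(X_i-\hat\mu)$, using the sample moments. They then estimate $g$ by
$$\hat g(x)=\frac1n\sum_{i=1}^nK_h(x-Y_i)\frac{\phi(x)}{\phi(Y_i)},\tag{1.1}$$
where $K_h$ is the $N(0,h^2I)$ density, and transform back.

We use affine invariant units. Put $\langle z_1,z_2\rangle=\int z_1z_2/\int\phi^2$, so that $\|\phi\|=1$, and define
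$$\mathrm{ise}(\hat f)=\frac{\int(\hat f-f)^2}{\int f_0^2}=|\Sigma|^{1/2}\|\hat f-f\|^2,\qquad R(f)=\|\phi\,\Delta r\|^2,$$
where $\Delta$ is the Laplacian. Up to normalisation $R(f)$ is Hjort and Glad's $R_{\rm new}$, and their approximation to the risk of (1.1) is
$$\tfrac14h^4R(f)+(nh^d)^{-1}.\tag{1.2}$$
The method is thus designed for densities with small $R(f)$, and its authors suggest that it will be of special value in higher dimensions.

This paper asks what any method can achieve for such densities. Let $\mathcal F(\rho)$ consist of the square integrable, twice continuously differentiable densities with finite second moments, $\frac12\le|\Sigma|\le2$ and $R(f)\le\rho$. Let
$$M_n(\rho)=\inf_{\hat f}\sup_{f\in\mathcal F(\rho)}\mathrm E_f\,\mathrm{ise}(\hat f),$$
the infimum being over all estimators with values in $L_2$.

A nonnegative harmonic function on $\mathbb R^d$ is constant, by Liouville's theorem. Hence $\mathcal F(0)$ contains only normal densities, and one might expect the parametric risk once $\rho$ is well below $1/n$. This is far from true. Let $N_k$ be the dimension of the space of homogeneous harmonic polynomials of degree $k$, and put
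$$V_m=\frac{d+2}8+\sum_{k=1}^m\frac{N_k}{2^k},\qquad V_2=\frac{d(d+6)}8,\qquad V_\infty=\tfrac34(2^d-1)+\frac d8.\tag{1.3}$$
Here $V_2$ is the constant for the normal model itself.

**Theorem.** *Fix $d\ge2$, let $\rho_n>0$ tend to zero, and put $\ell_n=\log(1/\rho_n)$.*

*(i) If $\rho_n\le n^{-\gamma}$ for some $\gamma>1$, and $\ell_n=n^{o(1)}$, then $nM_n(\rho_n)\to V_\infty$.*

*(ii) If $\ell_n^m/n\to0$ and $\ell_n^{m+1}/n\to\infty$ for an integer $m\ge3$, then $nM_n(\rho_n)\to V_m$.*

*(iii) If $\ell_n^3/n\to\infty$, then $nM_n(\rho_n)\to V_2$.*

In dimension ten, for example, the constant is $20$ if $R(f)=0$ is known, and $768.5$ if only $R(f)\le n^{-100}$ is known.

Section 2 describes the densities of small roughness. The lower bounds are proved in Section 3, and Section 4 constructs estimators that reach them. Section 5 treats (1.1) with $h^2=\frac12$. For $\rho_n\le n^{-\gamma}$, $\gamma>2$, its worst-case constant under truncated loss is $W=2^d-1+d/8$. Where this range meets case (i), the method can be improved, but by less than 25%, whatever the dimension. Section 6 gives a finite-sample lower bound with constants free of $d$, and Section 7 has further comments. Two technical proofs are in the appendices.

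**Table 1.** *Minimax constants, and the constant $W$ of the Hjort–Glad estimator.*

| $d$ | $V_2$ | $V_3$ | $V_4$ | $V_\infty$ | $W$ |
|---|---|---|---|---|---|
| 2 | 2 | 2.25 | 2.375 | 2.5 | 3.25 |
| 3 | 3.375 | 4.25 | 4.8125 | 5.625 | 7.375 |
| 5 | 6.875 | 10.625 | 14.0625 | 23.875 | 31.625 |
| 10 | 20 | 46.25 | 87.5 | 768.5 | 1024.25 |

The closest earlier result is Remark 8D of Hjort & Glad (1995). It finds the bandwidth $\sigma/\sqrt2$ and compares the estimator with the parametric one, for $d=1$ and exactly normal data. Related methods are developed and compared by Hjort & Jones (1996), Cheng, Hall & Turlach (1999), Naito (2004) and Hjort (1995), mainly through bias and variance expansions at a fixed density. Such expansions do not limit what other estimators can do; see Brown, Low & Zhao (1997). We know of no earlier minimax bound for the classes $\mathcal F(\rho)$.

Exact constants for Sobolev classes, at nonparametric rates, go back to Efromovich & Pinsker (1982); see also Dalelane (2005). Chacón, Montanero & Nogales (2007) study when ordinary kernel estimators have rate $1/n$. Kim & Guntuboyina (2022) use Hermite perturbations of the normal in lower bounds for mixtures, and McDonald (2017) treats smoothness classes in growing dimension.

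## 2. Densities of small roughness

Outside Section 6 the dimension is fixed. The letters $c,C$ denote positive constants that do not depend on $n$, $\rho$ or the density. The ball of radius $t$ about the origin is $B_t$. The facts about harmonic functions that we use are in Axler, Bourdon & Ramey (2001).

Let $H_k$ be the space of homogeneous harmonic polynomials of degree $k$, with a basis $P_{k1},\ldots,P_{kN_k}$ orthonormal under $\phi$. One has $\sum_{k\ge0}N_kx^k=(1-x^2)/(1-x)^d$, which gives the closed forms in (1.3). Distinct $P_{kj}$ are orthogonal on every sphere about the origin. For $k\ge3$ they are also orthogonal there to all polynomials of degree at most two.

The weight $\phi^2/\int\phi^2$ is the $N(0,\frac12I)$ density. Hence the functions
$$\psi_{kj}=2^{k/2}\phi P_{kj}\tag{2.1}$$
are orthonormal. Also, for $z\in\phi H_k$,
$$\|z\,1\{|x|^2>v\}\|^2=Q_k(v)\|z\|^2,\tag{2.2}$$
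where $Q_k(v)$ is the probability that a gamma variable with shape $k+d/2$ and scale one exceeds $v$.

Roughness does not see the components in $\phi H_k$. They are restrained only by positivity of the density and by its moments. The following quantitative form of Liouville's theorem is proved in Appendix I.

**Proposition 1.** *Let $g\in\mathcal F(\rho)$ have mean zero and covariance $I$, where $\ell=\log(1/\rho)\ge1$. Let $u_k$ be the orthogonal projection of $g$ on $\phi H_k$, and put $u=\sum_{k\ge0}u_k$ and $w=g-u$. Then $u=\phi p$ with $p$ harmonic on $\mathbb R^d$. With constants depending only on $d$, and in (2.8) also on $m$,*
$$\|w\|^2\le\rho/(8d),\qquad\|g\|\le C,\tag{2.3}$$
$$\sum_{k\ge J}\|u_k\|^2\le C(\rho+e^{-cJ})\qquad(J\ge0),\tag{2.4}$$
$$Q_k(v)\|u_k\|^2\le CN_k^2\{\rho+Q_0(v)\}\qquad(k\ge0,\ v\ge0),\tag{2.5}$$
$$\int_{|x|>t}|x|^2g\le Ct^C(\rho^{1/2}+e^{-t^2/2})\qquad(t^2\ge2d),\tag{2.6}$$
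$$\|u_0-\phi\|+\|u_1\|+\|u_2\|\le C\ell^C\rho^{1/2},\tag{2.7}$$
$$\sum_{k>m}\|u_k\|^2\le C\ell^{-m-1}\qquad(m\ge2).\tag{2.8}$$

In particular $\|g-\phi\|^2\le C\ell^{-3}$. This slow rate is the correct one.

**Example.** Fix a smooth $\chi\colon[0,\infty)\to[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Let $m\ge3$ and $t^2=2\ell$, and put
$$g_\beta(x)=\phi(x)\Bigl\{1+\chi(|x|/t)\sum_{k=3}^m\sum_j\beta_{kj}P_{kj}(x)\Bigr\}.\tag{2.9}$$
By orthogonality on spheres, $g_\beta$ has integral one, mean zero and covariance $I$.

Suppose $|\beta|t^m$ is below a small constant depending on $d$ and $m$. Then the correction factor satisfies $|r-1|\le\frac12$ and $|\Delta r|\le1$. Moreover $\Delta r=0$ on $B_t$. Thus $g_\beta$ is a density, and
$$R(g_\beta)\le Q_0(2\ell)\le e^{-\ell}=\rho$$
for large $\ell$. Taking $m=3$ and $|\beta|$ of order $t^{-3}$ gives $\|g_\beta-\phi\|^2\ge c\ell^{-3}$.

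## 3. The lower bound

The example permits coefficients of size $n^{-1/2}$ in all degrees up to $m$, provided $\ell^m$ is small compared with $n$. Each such coefficient acts as one more unknown parameter.

We use the following case of the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Lemma 3.10.11 and Theorem 3.11.5). Let $s=(s_1,\ldots,s_q)'$ have mean zero and covariance $I$ under $\phi$. Suppose that for each $\tau\in\mathbb R^q$ there are densities $f_{n,\tau}$ such that, in $L_2$,
$$\sqrt n(f_{n,\tau}^{1/2}-\phi^{1/2})\to\tfrac12\phi^{1/2}\tau's,\qquad\sqrt n(f_{n,\tau}-\phi)\to\phi\,\tau's.\tag{3.1}$$
Then for every estimator sequence and every $0<\lambda\le\infty$,
$$\sup_{\mathcal T\ {\rm finite}}\liminf_n\max_{\tau\in\mathcal T}\mathrm E_{f_{n,\tau}}\min\{n\|\hat f-f_{n,\tau}\|^2,\lambda\}\ge\mathrm E\min\{\|\phi\,Z's\|^2,\lambda\},\tag{3.2}$$
where $Z$ is standard normal in $\mathbb R^q$. For $\lambda=\infty$ the right side is $\sum_i\|\phi s_i\|^2$.

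**Proposition 2.** *Let $\rho_n\to0$. Then $\liminf nM_n(\rho_n)\ge V_2$. If $m\ge3$ and $\ell_n^m/n\to0$, then $\liminf nM_n(\rho_n)\ge V_m$.*

**Proof:** Let $s$ consist of $(|x|^2-d)/\sqrt{2d}$ and the $P_{kj}$ with $1\le k\le m$. These have mean zero and are orthonormal under $\phi$. Those of degree at most two span the scores of the normal family.

Given $\tau$, let $\beta$ be $n^{-1/2}$ times its components of degree three and higher. Shift and scale $g_\beta$, with $\mu$ and $\Sigma^{1/2}-I$ proportional to $n^{-1/2}$, so as to supply the remaining components. For $m=2$ use $\phi$ in place of $g_\beta$.

The resulting $f_{n,\tau}$ lies in $\mathcal F(\rho_n)$ for large $n$, because $|\beta|t^m=O\{(\ell_n^m/n)^{1/2}\}\to0$. The function $\sqrt n(f_{n,\tau}/\phi-1)$ tends pointwise to $\tau's$ and is eventually bounded by $C_\tau e^{|x|^2/8}$. So (3.1) holds by dominated convergence.

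Since $|\Sigma|\to1$, (3.2) gives the lower bound $\sum_i\|\phi s_i\|^2$. Each $P_{kj}$ contributes $2^{-k}$, by (2.1). Under $N(0,\frac12I)$ the variable $|x|^2$ has mean and variance $d/2$, so the radial score contributes $(d/2+d^2/4)/(2d)=(d+2)/8$. $\square$

If $\ell_n=n^{o(1)}$, every $m$ is allowed, and the bound is $V_\infty$. This proves all the lower bounds in the Theorem. By (3.2) they also hold for the truncated loss $\min(n\,\mathrm{ise},\lambda)$, with $\lambda\to\infty$ after $n\to\infty$.

**Remark 1.** This limits every risk bound of the type (1.2). Suppose that, for all large $n$, an estimator satisfies
$$\mathrm E_f\,\mathrm{ise}(\hat f)\le b_nR(f)+V/n\qquad\text{for all }f\in\mathcal F(1),$$
with $1\le b_n\le\exp(n^{o(1)})$. Taking $\rho_n=1/(n^2b_n)$ shows that $V\ge V_\infty$. The variance constant must be exponential in $d$ even if the bias coefficient is allowed to grow like any power of $n$.

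## 4. Estimators that reach the bound

**4A. Fitting the start.** The estimators (1.1) and (4.5) below are affine equivariant. The law of their ise therefore depends only on the sphered density, and we may take $f=g$.

Fix $\gamma>1$ and put $\rho=n^{-\gamma}$ and $t^2=\gamma\log n$, so that $e^{-t^2/2}=\rho^{1/2}$. All order symbols in Sections 4 and 5 are uniform over sphered $g$ in the class considered. For functions they refer to $\|\cdot\|$.

If $\xi\ge0$ is radial and locally bounded, then $\int_{B_t}\xi g=\int_{B_t}\xi(u_0+w)$. Since $u_0$ is a multiple of $\phi$, (2.3) and (2.7) give
$$\int_{B_t}\xi g=\{1+o(1)\}\int_{B_t}\xi\phi+O\bigl(t^{d/2}\rho^{1/2}\sup_{B_t}\xi\bigr).\tag{4.1}$$
From this and (2.6),
$$\int_{B_t}e^{0.45|y|^2}g\le C,\qquad\int_{|y|>t}|y|^2g=O(t^C\rho^{1/2})=o(n^{-1/2}).\tag{4.2}$$

Parametrise the start by $\theta=(\mu,\Sigma^{1/2}-I)$. Put $\iota(y)=(y,\frac12(yy'-I))$ and $\iota_n=\iota1_{B_t}$. By (4.2), $\mathrm E|\iota_n|^2\le C$ and $\mathrm E|\iota-\iota_n|=o(n^{-1/2})$. Since $\mathrm E\iota=0$, the sample moments satisfy
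$$\hat\theta=\frac1n\sum_{i=1}^n\{\iota_n(X_i)-\mathrm E\iota_n\}+o_p(n^{-1/2})=O_p(n^{-1/2}).\tag{4.3}$$

Let $U_\theta z(x)=|\Sigma|^{-1/2}z(\Sigma^{-1/2}(x-\mu))$. The derivative of $U_\theta\phi$ at zero in the direction $\iota(y)$ is $\phi s_y$, where
$$s_y(x)=x'y+\tfrac12\mathrm{tr}\{(xx'-I)(yy'-I)\}.$$
This equals $\sum_is_i(x)s_i(y)$, summed over the scores of degree at most two in Section 3. Hence $\mathrm E_\phi\|\phi s_X\|^2=V_2$.

Let $z^{(k)}$ be the component of $z$ in the span $E_k$ of the Hermite functions of total degree $k$. This space contains $\phi H_k$; see Appendix I. Put $\|z\|_*^2=\sum_k(1+k)^2\|z^{(k)}\|^2$. The operators $x_i$ and $\partial_i$ map $E_k$ into $E_{k-1}\oplus E_{k+1}$ with norm $O\{(1+k)^{1/2}\}$. Differentiating along the segment from $0$ to $\theta$ gives, for small $\theta$,
$$\|U_\theta z-z\|+\|U_\theta^{-1}z-z\|\le C|\theta|\,\|z\|_*.\tag{4.4}$$

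**4B. A harmonic series correction.** Choose integers $2\le k_0\le J$ and a number $0<a\le1$. Put $a_k=a$ for $k\le k_0$ and $a_k=1$ for $k>k_0$, and define
$$q_{kj}(y)=2^{-k/2}(1+a_k)^{k+d/2}P_{kj}(y)e^{-a_k|y|^2/2}.$$
The estimator is
$$\hat f=U_{\hat\theta}\Bigl\{\phi+\frac1n\sum_{i=1}^n\Psi(Y_i)\Bigr\},\qquad\Psi(y)=\sum_{k=3}^J\sum_jq_{kj}(y)\psi_{kj}.\tag{4.5}$$
For small $a$ the low-degree coefficients are nearly sample moments, while the high-degree ones are damped. These are the two kinds of Hermite coefficient in Sections 4B and 4C of Hjort & Glad (1995), here used only in harmonic directions.

Gaussian integration shows that $\int q_{kj}\psi_{k'j'}$ is one if $(k,j)=(k',j')$ and zero otherwise, and that
$$\mathrm E_\phi q_{kj}(X)^2=v_k:=2^{-k}\Bigl\{\frac{(1+a_k)^2}{1+2a_k}\Bigr\}^{k+d/2}.$$

**Proposition 3.** *Fix $a$, and assume one of the following.*

*(a) $\rho_n\le n^{-\gamma}$ with $\gamma>1$, $k_0$ is fixed, and $J=\lceil\log^2n\rceil$. Put $m=\infty$.*

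*(b) $\ell_n^{m+1}/n\to\infty$ for a fixed integer $m\ge2$, and $k_0=J=m$.*

*Then for each finite $\lambda$ the estimator (4.5) satisfies*
$$\limsup_n\sup_{f\in\mathcal F(\rho_n)}\mathrm E_f\min\{n\,\mathrm{ise}(\hat f),\lambda\}\le V_2+\sum_{k=3}^mN_kv_k.\tag{4.6}$$

**Proof:** Section 4A applies in both cases, since (b) implies $\rho_n\le n^{-2}$ for large $n$. Write $g=\phi+z+\tilde w$, where $z=\sum_{k=3}^Ju_k$. Then
$$\|\tilde w\|=o(n^{-1/2}),\qquad\|z\|_*=o(1).\tag{4.7}$$
The first bound follows from (2.3) and (2.7), together with (2.4) in case (a) and with (2.8), applied to $\rho_n$, in case (b). The second follows from $\|u_k\|^2\le C\min\{(\log n)^{-3},\rho+e^{-ck}\}$ for $k\ge3$, and $J^3\rho\to0$.

Consider the operator $T\zeta=\int\Psi(y)\zeta(y)\,dy$. For $k>k_0$ one has $\int q_{kj}\zeta=\langle\psi_{kj},\zeta\rangle$, so Bessel's inequality bounds $T$ uniformly in $J$. Also $Tz=z$. Finally $T$ annihilates $\phi$ times any polynomial of degree at most two, so $TU_\theta^{-1}\phi=O(|\theta|^2)$.

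Put $\Psi_\theta(y)=\Psi(\Sigma^{-1/2}(y-\mu))$. By (4.4),
$$\mathrm E\Psi_\theta(X)=TU_\theta^{-1}g=z+O(|\theta|^2+|\theta|\,\|z\|_*+\|\tilde w\|).\tag{4.8}$$

Next let $Z_n(\theta)=n^{-1}\sum_i\Psi_\theta(X_i)-\mathrm E\Psi_\theta(X)$. The function $\Psi_\theta(y)$ and its first two $\theta$-derivatives have norm at most $CJ^C$, uniformly in $y$ and small $\theta$. To see this, note that their coefficients are combinations of $y^\alpha\partial^{\alpha'}q_{kj}$ with $|\alpha|,|\alpha'|\le2$, evaluated at the transformed point. These functions are bounded by $Ck^C$, by the operator bounds preceding (4.4) and Sobolev's inequality. There are at most $CJ^d$ coefficients.

The derivative of $Z_n$ at zero is a centred average, hence $O_p(J^Cn^{-1/2})$. Taylor's formula and (4.3) give $Z_n(\hat\theta)=Z_n(0)+O_p(J^C/n)$.

By (4.7) and (4.8), the expression in braces in (4.5) is therefore $\phi+z+Z_n(0)+o_p(n^{-1/2})$. Apply $U_{\hat\theta}$ to it. By (4.4) this changes $z$ and $Z_n(0)$ by $o_p(n^{-1/2})$, since $\|Z_n(0)\|_*\le(1+J)\|Z_n(0)\|=o_p(1)$. Its effect on $\phi$ is given by (4.3). We obtain
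$$\hat f-g=\frac1n\sum_{i=1}^n\{\Lambda_n(X_i)-\mathrm E\Lambda_n\}+o_p(n^{-1/2}),\qquad\Lambda_n(y)=\phi s_y1_{B_t}(y)+\Psi(y).$$

The two terms of $\Lambda_n(y)$ are orthogonal. The function $\|\Lambda_n(y)\|^2$ is radial, because each $H_k$ is rotation invariant, and it is bounded by a power of $\log n$. So (4.1) and (4.2) give
$$\mathrm E_g\|\Lambda_n(X)\|^2\le V_2+\sum_{k=3}^mN_kv_k+o(1).$$
The truncated loss is bounded and uniformly continuous, so the $o_p$ term does not contribute. $\square$

For $k>k_0$ we have $v_k=(4/3)^{d/2}(2/3)^k$. For $k\le k_0$ we have $v_k\to2^{-k}$ as $a\to0$. The right side of (4.6) can thus be brought arbitrarily close to $V_m$, also when $m=\infty$.

Appendix II removes the truncation at an arbitrarily small cost. Hence $\limsup nM_n(\rho_n)\le V_m$ in cases (a) and (b). Together with Proposition 2, this proves the Theorem.

## 5. Comparison with the Hjort–Glad estimator

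Convolution with a radial kernel leaves harmonic polynomials unchanged. The estimator (1.1) therefore handles the harmonic corrections automatically, even with a fixed bandwidth.

**Proposition 4.** *Let $\rho_n\le n^{-\gamma}$ with $\gamma>2$, and let $\hat f$ be the back-transformed estimator (1.1) with $h^2=\frac12$. Then*
$$\lim_{\lambda\to\infty}\limsup_n\sup_{f\in\mathcal F(\rho_n)}\mathrm E_f\min\{n\,\mathrm{ise}(\hat f),\lambda\}=W=2^d-1+\frac d8.$$

**Proof:** Use the notation of 4A, and let $K(x)=\pi^{-d/2}e^{-|x|^2}$. Let $\Gamma(y)$ be the function $x\mapsto\phi(x)K(x-y)/\phi(y)$, and put $\Gamma_\theta(y)=U_\theta\Gamma(\Sigma^{-1/2}(y-\mu))$. Then $\hat f=n^{-1}\sum_i\Gamma_{\hat\theta}(X_i)$.

Gaussian integration gives
$$\|\Gamma(y)\|^2=(4/3)^{d/2}e^{|y|^2/3}.\tag{5.1}$$
The $\theta$-derivatives of $\Gamma_\theta(y)(x)$ are polynomials times the exponential of a quadratic in $(x,y)$, with coefficients continuous in $\theta$. Those of order at most two therefore have squared norm at most $Ce^{0.4|y|^2}$, for small $\theta$.

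Since $\gamma>2$, (4.2) shows that all observations lie in $B_t$ with probability tending to one. By Proposition 1, $g\to\phi$ in $L_2$, and hence in $L_1$, these being densities. With the first part of (4.2) this gives
$$\mathrm E_g\,\xi(X)1_{B_t}(X)\to\mathrm E_\phi\,\xi(X)\tag{5.2}$$
for any fixed $\xi$, with real or $L_2$ values, whose size is at most $Ce^{0.4|y|^2}$.

*The bias.* We claim that
$$\int_{B_t}\Gamma(y)g(y)\,dy=g+O(t^C\rho^{1/3})=g+o(n^{-1/2}).\tag{5.3}$$
Write $g=\phi p+w$ as in Proposition 1. By (5.1), $w$ contributes at most $Ct^{d/2}e^{t^2/6}\rho^{1/2}=Ct^{d/2}\rho^{1/3}$. It remains to compare $\phi\cdot\{K*(p1_{B_t})\}$ with $u=\phi p$.

Positivity of $g$ gives
$$\int_{B_t}|p|\le\int_{B_t}\frac{g+|w|}\phi=\int_{B_t}\frac{u_0+w+|w|}\phi\le Ct^C.$$
By the mean value property, $|p|\le Ct^C$ on $B_{t-1}$. For $x\in B_{t-1}$, use the same property on the spheres about $x$ of radius less than $t-|x|$. This yields
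$$|K*(p1_{B_t})(x)-p(x)|\le Ct^Ce^{-(t-|x|)^2}.$$
Since $\frac12|x|^2+(t-|x|)^2\ge t^2/3$, the error on $B_{t-1}$ has norm $O(t^C\rho^{1/3})$.

Outside $B_{t-1}$, both functions have squared norm at most $Ct^C\{\rho+Q_0((t-1)^2)\}=O(\rho^{0.9})$. For the first, use $|K*(p1_{B_t})|\le Ct^C$. For $u$, use (2.2) and (2.5) when $k<t^2/c$, and (2.4) for the other $k$. This proves (5.3).

*The fitted start.* With $\phi_\theta=U_\theta\phi$ and $K_\theta$ the $N(0,\frac12\Sigma)$ density,
$$\mathrm E_\phi\Gamma_\theta(X)=\phi_\theta\cdot\{K_\theta*(\phi/\phi_\theta)\}.$$
Its derivative at zero in the direction $\iota(y)$ is
$$\phi(s_y-K*s_y)=-\tfrac14\phi\,\Delta s_y=-\tfrac14(|y|^2-d)\phi.$$
Expand $n^{-1}\sum_i\Gamma_\theta(X_i)1_{B_t}(X_i)$ about $\theta=0$. By (5.2) and Chebyshev's inequality, its first derivative tends in probability to the derivative just computed. Its second derivatives are $O_p(1)$, uniformly near zero. Now (4.3) and (5.3) give
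$$\hat f-g=\frac1n\sum_{i=1}^n\{(\Lambda1_{B_t})(X_i)-\mathrm E(\Lambda1_{B_t})\}+o_p(n^{-1/2}),$$
where $\Lambda(y)=\Gamma(y)-\phi-\frac14(|y|^2-d)\phi$.

By (5.2), the limit in the proposition is at most $\mathrm E_\phi\|\Lambda(X)\|^2$. The central limit theorem in Hilbert space, at $g=\phi$, gives equality.

Finally, $\mathrm E_\phi\Gamma(X)=\phi$, so (5.1) gives $\mathrm E_\phi\|\Gamma(X)-\phi\|^2=2^d-1$. The last term of $\Lambda$ contributes $2d/16$. The cross term vanishes, because $\mathrm E_\phi\{(|X|^2-d)\Gamma(X)\}=(|x|^2-d/2)\phi$ is orthogonal to $\phi$. $\square$

If also $\ell_n=n^{o(1)}$, the minimax efficiency of the method is
$$\frac{V_\infty}W=\frac{\frac34(2^d-1)+d/8}{2^d-1+d/8}.$$
This equals $10/13$ for $d=2$, always exceeds $\frac34$, and tends to $\frac34$ as $d$ grows.

## 6. Finite samples in high dimension

The preceding results keep $d$ fixed. Harmonic corrections also give a lower bound when $n$ is moderate compared with $d$. To keep them bounded in high dimension, we replace polynomials by Poisson integrals of their signs.

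**Proposition 5.** *For each $A\ge1$ there is $c\in(0,1)$, depending only on $A$, such that*
$$M_n(e^{-Ad})\ge c^k\qquad\text{whenever }4\le k\le d\text{ and }1\le n\le c^k\binom{d-3}{k-3}.$$

**Proof:** Consider the $N=\binom{d-3}{k-3}$ products $p_1,\ldots,p_N$ of $k$ distinct coordinates that include $x_1,x_2,x_3$. They lie in $H_k$ and are orthonormal under $\phi$. For $\sigma\in\{-1,1\}^N$ put $p_\sigma=N^{-1/2}\sum_j\sigma_jp_j$ and $\psi_\sigma=2^{k/2}\phi p_\sigma$, so that $\|\psi_\sigma\|=1$.

Let $b^2=Dd$, with $D\ge64A$. Let $G_\sigma$ be the Poisson integral in $B_b$ of the boundary function $\frac12\,\mathrm{sign}\,p_\sigma$. With $\chi$ as in (2.9), define
$$g_\sigma=\phi r_\sigma,\qquad r_\sigma(x)=1+\chi(4|x|/b)\,G_\sigma(x).$$
Then $\frac12\le r_\sigma\le\frac32$. The function $r_\sigma-1$ is odd in each of $x_1,x_2,x_3$, so $g_\sigma$ is a density with mean zero and covariance $I$.

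The interior gradient estimate gives $|\nabla G_\sigma|\le d/b$ on $B_{b/2}$. Hence $|\Delta r_\sigma|\le C_0d/b^2=C_0/D$ for an absolute constant $C_0$, and $\Delta r_\sigma=0$ on $B_{b/4}$. Take $D=\max(64A,C_0)$. Then
$$R(g_\sigma)\le Q_0(b^2/16)\le2^{d/2}e^{-Dd/32}\le e^{-Ad}.$$

We next show that $g_\sigma$ has a substantial component along $\psi_\sigma$. Gaussian hypercontractivity states that $\|P\|_{L_4(\phi)}\le3^{k/2}\|P\|_{L_2(\phi)}$ for polynomials of degree $k$ (Janson, 1997, Chapter 5). By Hölder's inequality, $\|P\|_{L_1(\phi)}\ge3^{-k}\|P\|_{L_2(\phi)}$. Separating radius and direction gives
$$\mathrm E|p_\sigma(\omega)|\ge3^{-k}\{\mathrm Ep_\sigma(\omega)^2\}^{1/2}$$
for $\omega$ uniform on the unit sphere.

For $0\le s<b$ the Poisson integral satisfies $\mathrm E\,G_\sigma(s\omega)p_\sigma(\omega)=\frac12(s/b)^k\,\mathrm E|p_\sigma(\omega)|$. Under $N(0,\frac12I)$ the mean of $|x|^{2k}$ is the rising factorial $(d/2)_k\ge(d/2)^k$. Therefore
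$$\langle g_\sigma-\phi,\psi_\sigma\rangle\ge\tfrac12\,3^{-k}b^{-k}\{(d/2)_k\}^{1/2}\{1-Q_k(b^2/16)\}\ge2\eta,\qquad\eta=\tfrac18(18D)^{-k/2}.$$
Here we used $Q_k(b^2/16)\le24/D\le\frac12$, which is Markov's inequality.

Now let $\sigma$ be uniformly distributed, and let $\hat f$ be any estimator. If $\|\hat f-g_\sigma\|\le\eta$, then $\|\hat f-\phi\|\le1$ and $\langle\hat f-\phi,\psi_\sigma\rangle\ge\eta$. For fixed data, Hoeffding's inequality shows that this holds for a fraction at most $e^{-N\eta^2/2}$ of the $\sigma$. Since $g_\sigma\le\frac32\phi$,
$$2^{-N}\sum_\sigma\mathrm P_{g_\sigma}\{\|\hat f-g_\sigma\|\le\eta\}\le(3/2)^ne^{-N\eta^2/2}.$$
This is below $\frac12$ when $1\le n\le N\eta^2/4$, and then $M_n(e^{-Ad})\ge\eta^2/2$. Finally $\eta^2/4\ge c^k$ for $c=1/(72D)$, because $k\ge4$. $\square$

There are two consequences.

First, if $n\le d^\kappa$ for a fixed $\kappa>0$, then $M_n(e^{-Ad})$ stays bounded away from zero as $d\to\infty$. To see this take $k=\lceil\kappa\rceil+4$.

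Second, no power rate sets in before $n$ is exponential in $d$. For every $\alpha>0$ there is $\delta=\delta(A,\alpha)>0$ such that, for large $d$,
$$M_n(e^{-Ad})\ge\delta n^{-\alpha}\qquad\text{for all }n\le e^{\delta d}.\tag{6.1}$$
Indeed, put $\nu=c^{-1/\alpha}$, and let $j\ge1$ be the least integer with $c^3\nu^j\ge n$. For small $\delta$ and large $d$ we have $j\le c(d-3)/\nu$. Then $c^{j+3}\binom{d-3}j\ge c^3\nu^j\ge n$, and the proposition gives the bound $c^{j+3}\ge c^3(\nu n/c^3)^{-\alpha}$.

The ordinary kernel roughness of these densities is $\|\Delta g_\sigma\|^2\ge\|\Delta\phi\|^2=d(d+2)/4$, by parity. In the comparison of roughness values the normal start thus wins by an exponential factor. Yet no estimator learns these densities uniformly from polynomially many observations.

## 7. Supplementing remarks

**7A. Larger neighbourhoods.** The threshold $\gamma=1$ in the Theorem cannot be lowered: if $n\rho_n\to\infty$, then $nM_n(\rho_n)\to\infty$. Take $q$ smooth functions supported in $B_1$, orthonormal under $\phi$ and orthogonal to the polynomials of degree at most two. The densities $\phi(1+\tau's/\sqrt n)$ have roughness $O(1/n)$. So (3.2) gives the bound $\sum_i\|\phi s_i\|^2\ge cq$, and $q$ is arbitrary. We have not determined the constants when $\rho_n=n^{-1+o(1)}$, or at the jumps, where $\ell_n$ is of order $n^{1/m}$.

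**7B. Laplacian versus Hessian.** Suppose the class were defined by $\sum_{i,j}\|\phi\,\partial_i\partial_jr\|^2\le n^{-\gamma}$, with $\gamma>1$. The left side equals $\sum_k4k(k-1)\|g^{(k)}\|^2$ and is at least $R(f)/d$. Then (4.7) holds with $J=2$, and the minimax constant is $V_2$. The exponential constant arises because the bias of (1.1) involves only the trace of the Hessian. For the ordinary kernel estimator the two criteria coincide, by Plancherel's theorem.

**7C. One dimension.** For $d=1$ there are no harmonic polynomials of degree above one, and all the constants in (1.3) equal $\frac78$. The 14% excess in Remark 8D of Hjort & Glad (1995) compares this with the constant $1$, computed with the true parameters in the start. At $g=\phi$ the proof of Proposition 4 is valid for $d=1$ too, and gives $\frac98$. With a fixed bandwidth, fitting the start therefore has a first-order effect on the limit law, and the ratio becomes $\frac97$.

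## Appendix I: Proof of Proposition 1

*The spectral gap.* Put $A_i=\partial_i+x_i$ and $L=\sum_iA_i^2$, so that $Lg=\phi\Delta r$. From $[A_i,A_j^*]=2\delta_{ij}$ one gets the classical relation
$$LL^*-L^*L=8\sum_iA_i^*A_i+8d;$$
see Howe & Tan (1992). Thus $\|L^*z\|^2\ge8d\|z\|^2$ for Hermite functions and their finite combinations.

The space $E_k$ is the eigenspace of $-\Delta+|x|^2$ with eigenvalue $2k+d$. Direct differentiation shows that it contains $\phi H_k$. The operator $L$ maps $E_k$ to $E_{k-2}$, and $L^*$ maps in the other direction. Harmonic polynomials are sums of homogeneous harmonic ones, so the kernel of $L$ in $E_k$ is exactly $\phi H_k$.

It follows that $w^{(k)}=L^*z$ for some $z\in E_{k-2}$, and
$$\|w^{(k)}\|^2=\langle g,L^*z\rangle=\langle Lg,z\rangle\le(8d)^{-1/2}\|(Lg)^{(k-2)}\|\,\|w^{(k)}\|.$$
The integration by parts is justified by cutting off $z$, since $g$ and $Lg$ are in $L_2$. Summing over $k$ gives $\|w\|^2\le\rho/(8d)$. The function $p=u/\phi$ is a local $L_2$ limit of harmonic polynomials, and so is harmonic.

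*Positivity and the high degrees.* Since $g\ge0$, the negative part of $u$ satisfies $u_-\le|w|$. We use a Harnack-type argument to control the positive part.

Let $\alpha\ge1$ be a constant to be chosen. For $|x|\ge5\alpha$ put $\delta=\alpha/|x|$ and $\bar x=x-2\delta x/|x|$. Then $B(x,\delta)\subset B(\bar x,3\delta)\subset B(x,5\delta)$. The mean value property, used at $x$ and at $\bar x$, gives
$$|B_\delta|\,p(x)\le\int_{B(\bar x,3\delta)}(p+p_-)\le3^d\int_{B(\bar x,\delta)}p_++\int_{B(\bar x,3\delta)}p_-.$$
For $y\in B(\bar x,\delta)$ we have $\phi(x)\le2e^{-\alpha}\phi(y)$ and $|y|^2\ge|x|^2-6\alpha$. For $y\in B(\bar x,3\delta)$ we have $\phi(x)\le2e^\alpha\phi(y)$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L_2$ (Stein, 1970, Chapter I). For $v\ge v_0=25\alpha^2$ and $|x|^2>v+6\alpha$ we obtain
$$u_+(x)\le2\cdot15^de^{-\alpha}\,\mathcal M(u_+1\{|y|^2>v\})(x)+2\cdot5^de^\alpha\,\mathcal Mu_-(x).$$
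Put $G(v)=\|u_+1\{|x|^2>v\}\|$, which is finite. For $\alpha$ large enough, depending only on $d$,
$$G(v+6\alpha)\le\tfrac12G(v)+C\rho^{1/2}\qquad(v\ge v_0).\tag{A.1}$$

On any fixed ball, $\int|u|\le1+C\|w\|\le C$. By the mean value property $u$ is therefore bounded by a constant on any fixed ball. Hence $G(v_0)\le C+G(v_0+6\alpha)$, and (A.1) gives $G(v_0)\le C$. This proves $\|g\|\le C$.

Iterating (A.1), and using (2.2) and orthogonality on spheres,
$$\sum_kQ_k(v)\|u_k\|^2=\|u1\{|x|^2>v\}\|^2\le C(\rho+e^{-cv})\qquad(v\ge0).$$
For $k\ge J\ge8$, Chebyshev's inequality gives $Q_k(J/2)\ge\frac12$. This proves (2.4), the case $J<8$ being covered by (2.3).

*Individual degrees.* Let $g_k$ and $w_k$ be obtained from $g$ and $w$ by projecting, on each sphere, on the spherical harmonics of degree $k$. Then $g_k=u_k+w_k$ and $\|w_k\|\le\|w\|$. The projection kernel, relative to normalised surface measure, is bounded by $N_k$. Since $g\ge0$, this gives $|g_k|\le N_kg_0$ pointwise. Taking norms over $|x|^2>v$,
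$$Q_k(v)^{1/2}\|u_k\|\le\|w\|+N_k\{Q_0(v)^{1/2}\|u_0\|+\|w\|\},$$
which proves (2.5).

Now take $v=\ell$. Since $d\ge2$ we have $Q_0(\ell)\ge e^{-\ell}=\rho$. Comparing the gamma integrals gives $Q_k(\ell)\ge\ell^kQ_0(\ell)/(d/2)_k$. Hence
$$\|u_k\|^2\le CN_k^2\,(d/2)_k\,\ell^{-k}.$$
Let $J=\lceil(m+1)c^{-1}\log\ell\rceil$, with $c$ from (2.4). For large $\ell$, successive right sides decrease by at least half while $k\le J$. Their sum over $m<k\le J$ is thus $O(\ell^{-m-1})$, and (2.4) gives the same bound for $k>J$. For bounded $\ell$ use (2.3). This proves (2.8).

*The moments.* Both $g$ and $u_0$ integrate $|x|^2-d$ to zero. Therefore
$$\int_{|x|>t}(|x|^2-d)g=\int_{B_t}(d-|x|^2)(u_0+w)=\int_{|x|>t}(|x|^2-d)u_0+\int_{B_t}(d-|x|^2)w.$$
For $t^2\ge2d$ the left side is at least $\frac12\int_{|x|>t}|x|^2g$. Now (2.6) follows from (2.3) and the Cauchy–Schwarz inequality.

Finally, for $k\le2$ write $u_k=\phi\sum_j\beta_{kj}P_{kj}$, with $P_{01}=1$. The coefficients are bounded, by (2.3), and
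$$\int_{B_t}P_{kj}g=\beta_{kj}\int_{B_t}P_{kj}^2\phi+\int_{B_t}P_{kj}w.$$
The full integral $\int P_{kj}g$ is one for $k=0$ and zero for $k=1,2$. Taking $t^2=\ell+2d$ and using (2.6) gives (2.7). $\square$

## Appendix II: Removing the truncation

The device below uses medians of block estimates (Hsu & Sabato, 2016) at all confidence levels at once, in the manner of Devroye, Lerasle, Lugosi & Oliveira (2016).

**Proposition A.1.** *Fix $d\ge2$ and $\gamma>1$. For any estimator $\hat f$ and any $3\le j_0\le n$ there is an estimator $\bar f$ such that, for all $f\in\mathcal F(n^{-\gamma})$,*
$$n\,\mathrm E_f\,\mathrm{ise}(\bar f)\le\mathrm E_f\min\{n\,\mathrm{ise}(\hat f),Cj_0\}+C\sum_{j\ge j_0}j5^{-j}.$$

**Proof:** By (2.3), $\|f\|\le C_1$ throughout the class. For every sample size $\nu\le n$ there is an estimator within $C_2\nu^{-1/2}$ of $f$ with probability at least $0.99$, where $C_2$ depends only on $d$ and $\gamma$. For large $\nu$ this follows from Proposition 3(a) and Markov's inequality, since $f\in\mathcal F(\nu^{-\gamma})$. For the remaining $\nu$ use the zero function.

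For $j_0\le j\le n$, compute this estimator on $j$ disjoint blocks of size $\lfloor n/j\rfloor$, and put $\delta_j=C_2(2j/n)^{1/2}$. More than half of the block estimates lie within $\delta_j$ of $f$, except with probability at most $2^j(0.01)^{j/2}=5^{-j}$.

Let $z_j$ be the first block estimate lying within $2\delta_j$ of more than half of them, or zero if there is none. The closed $L_2$ ball $\mathcal B_j$ with centre $z_j$ and radius $3\delta_j$ then contains $f$ with probability at least $1-5^{-j}$.

Obtain $\bar f$ by projecting $\hat f$ successively on $\mathcal B_{j_0},\ldots,\mathcal B_n$, and finally on the ball $\|z\|\le C_1$. Projection on a ball that contains $f$ cannot increase the distance to $f$.

If all the balls contain $f$, then $\|\bar f-f\|\le\min(\|\hat f-f\|,6\delta_{j_0})$. Otherwise let $j$ be the last index with $f\notin\mathcal B_j$. The final error is at most $6\delta_{j+1}$ if $j<n$, and at most $2C_1$ if $j=n$. In both cases $n\,\mathrm{ise}(\bar f)\le Cj$. Summing over $j$ proves the claim. $\square$
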